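# The Exact Worst-Case Rate Loss of Two-Stage Successive Refinement under Squared Error

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A successive refinement code may need more rate at each stage than the rate-distortion function. Lastras and Berger showed that, for memoryless sources and squared error, a loss of half a bit per sample at each stage always suffices. We find the best possible constants for two stages.

For general real-valued sources under the maximum-distortion criterion, the smallest loss that can be guaranteed at both stages is $\frac12\log_2\frac{1+\sqrt5}{2}\approx0.3471$ bit. We also give the exact value for each ratio of the distortion levels, and the exact values when one stage is allowed no loss.

For memoryless vector sources with finite variance under the average-distortion criterion, we determine the whole region of loss pairs that can be guaranteed in every dimension and at all distortion levels. It is given by an explicit optimization over a few real variables. Its symmetric point lies between $0.085$ and $0.098$ bit per coordinate, and is numerically $0.086$ bit.

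## 1. Introduction

In successive refinement, a first message gives a reconstruction with distortion $D_1$, and a second message improves the distortion to $D_2<D_1$. Let $R(D)$ be the rate-distortion function. If the first rate is $R(D_1)+L_1$ and the total rate is $R(D_2)+L_2$, then $L_1$ and $L_2$ are called the *rate losses*.

Koshelev [1] and Equitz and Cover [2] found when both losses can vanish. Rimoldi [3] determined the achievable rates for discrete memoryless sources, and Effros [4] treated stationary sources and continuous alphabets (see also [5]). Matsuta and Uyematsu [6], whose work is our starting point, gave an information-spectrum formula for general sources on countable alphabets. They also observed that the usual time-sharing argument is unavailable for such sources.

These formulas do not show how large the losses can be. For squared error, Lastras and Berger [7] proved that $L_1=L_2=1/2$ bit is achievable for every memoryless source with finite variance, using Gaussian test channels in the manner of Zamir [8]. Feng and Effros [9] improved the bounds in three standard scenarios. To our knowledge, no matching lower bounds have been published.

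In this paper, we first solve all three scenarios for general sources (Theorem 1). The values below are in bits per sample.

| Scenario | Upper bound of [9], memoryless sources | Exact worst case, general sources |
|---|---|---|
| $L_1=L_2$ | $0.3802$ | $\frac12\log_2\varphi\approx0.3471$ |
| $L_2$ when $L_1=0$ | $0.7250$ | $\log_2\varphi\approx0.6942$ |
| $L_1$ when $L_2=0$ | $1.1610$ | $\log_2\psi\approx0.8791$ |

Here $\varphi$ is the golden ratio, and $\psi$ is the real root of $\psi^3=\psi^2+\psi+1$.

We then determine the entire worst-case trade-off between $L_1$ and $L_2$ for memoryless vector sources (Theorem 2). In particular, the half bit of [7] can be replaced, for two stages, by a constant below $0.098$ bit. This guarantee includes scalar sources, but the sources that show its sharpness have large dimension.

The direct parts start from optimal single-stage descriptions $A$ and $B$. If $B$ leaves little uncertainty about $A$, we send both. Otherwise many values of $A$ are compatible with $B$, and we save rate by replacing $A$ with a suitably correlated copy. Two lemmas supply this copy. One uses the polynomial method of Kabatiansky and Levenshtein [10], which Ashikhmin, Barg and Litsyn [11] applied to distance distributions. The other is a form of the Gaussian extremality of self-couplings due to Zou, Chen, Özgür and Wang [12]. Both converse parts use one source, whose points lie on segments joining two independent random codebooks.

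Section 2 gives definitions. Section 3 proves the two lemmas, and Section 4 constructs the source. Sections 5 and 6 treat general and memoryless sources, respectively. Section 7 concludes.

## 2. Preliminaries

Logarithms are natural unless stated otherwise. For $x,y\in\mathbb R^n$, let $x\cdot y=\sum_i x_iy_i$, $\langle x,y\rangle=x\cdot y/n$ and $|x|^2=\langle x,x\rangle$. The distortion is $|x-y|^2$, and balls refer to this norm. For a random vector, $\|U\|^2=\mathrm E|U|^2$. We write
$$\kappa(c)=-\tfrac12\log(1-c^2).$$
For fixed $0<\rho'\le\rho$, a ball of radius $\rho$ can be covered by $(\rho/\rho')^ne^{o(n)}$ balls of radius $\rho'$ [13].

A *code* consists of two messages, taking $M_1$ and $M_2$ values, and two reconstructions. The reconstruction $Y_1$ depends on the first message, and $Y_2$ depends on both.

A *general source* is an arbitrary sequence of random vectors $X^n\in\mathbb R^n$. As in [6] and [14], reconstructions $Y^n$ *meet the level $D$* if $\Pr\{|X^n-Y^n|^2>D+\epsilon\}\to0$ for every $\epsilon>0$. The function $R(D)$ is the infimum of $\limsup\frac1n\log M$ over sequences of single-stage codes with $M$ codewords that meet $D$. We consider only sources with $R(D_2)<\infty$.

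**Definition 1.** A pair $(L_1,L_2)$ is *achievable for a general source* at $(D_1,D_2)$ if some sequence of codes meets both levels and satisfies
$$\limsup\tfrac1n\log M_1\le R(D_1)+L_1,\qquad \limsup\tfrac1n\log M_1M_2\le R(D_2)+L_2 .$$

A *memoryless vector source* consists of independent copies of $X\in\mathbb R^n$ with $\|X\|<\infty$. Here we use average distortion, so that $R(D)=\inf\{\frac1nI(X;Y):\|X-Y\|^2\le D\}$. By [3] and [4], the next definition is the operational one.

**Definition 2.** The *achievable pairs for a memoryless vector source* at $(D_1,D_2)$ form the closure of the set of $(L_1,L_2)$ such that, for some $(Y_1,Y_2)$,
$$\tfrac1nI(X;Y_1)\le R(D_1)+L_1,\quad \tfrac1nI(X;Y_1,Y_2)\le R(D_2)+L_2,\quad \|X-Y_i\|^2\le D_i .$$

## 3. Coupling Lemmas

The first lemma shows that every distribution on a sphere has many correlated pairs.

**Lemma 1.** Fix $z\in(0,1)$, and put
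$$\sigma=\tfrac12\big((1-z^2)^{-1/2}-1\big),\qquad H=(1+\sigma)\log(1+\sigma)-\sigma\log\sigma,$$
$$\Gamma(\theta)=\min\Big\{\kappa(z)+\frac{z(\theta-z)}{1-z^2},\ H+2\sigma\log\theta\Big\}.$$
Let $p,p'$ be i.i.d. on the standard unit sphere of $\mathbb R^{n+1}$. Then one of the numbers $\theta=z+(1-z)i/n$, $0\le i<n$, satisfies
$$\Pr\{p\cdot p'\ge\theta\}\ge e^{-n\Gamma(\theta)-o(n)},$$
where $o(n)$ depends only on $z$.

*Proof.* Let $\omega$ be the law of one coordinate of a uniform point of the sphere. Let $\Pi_j$ be its orthonormal (Gegenbauer) polynomials, with positive leading coefficients. We use the following standard facts (see [10]).

1. For a polynomial $f$, the kernel $f(p\cdot p')$ is positive semidefinite if and only if $f$ is a nonnegative combination of the $\Pi_j$. In that case $\mathrm Ef(p\cdot p')\ge\int f\,d\omega$.
2. $\sum_{j\le m}\Pi_j(1)^2\le\binom{n+1+m}{m}$.
3. $(1-\theta^2)\Pi_m''-n\theta\Pi_m'+m(m+n-1)\Pi_m=0$.
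4. If $m/n\to x$, the largest zero of $\Pi_m$ tends to $2\sqrt{x(1+x)}/(1+2x)$.

Let $m$ be the least degree whose largest zero $z_n$ is at least $z+1/n$. By fact 4 and the interlacing of zeros, $m/n\to\sigma$ and $z_n\to z$. The Christoffel–Darboux formula gives
$$Q(\theta):=\sum_{j<m}\Pi_j(z_n)\Pi_j(\theta)=C\,\frac{\Pi_m(\theta)}{\theta-z_n},$$
where $C$ and all coefficients $\Pi_j(z_n)$ are positive. Hence
$$(\theta-z)Q^2=C\,\Pi_mQ+(z_n-z)Q^2$$
defines a positive semidefinite kernel. Its integral is $(z_n-z)Q(z_n)$, because $\int Q^2d\omega=Q(z_n)$. Fact 1 yields
$$\mathrm E\big[Q(p\cdot p')^2\,\mathbf 1\{p\cdot p'>z\}\big]\ge Q(z_n)/n.\tag{1}$$

We now bound $Q$. Since it increases on $[z_n,1]$, we have $Q(z_n)\ge Q(z_n)^2\omega([z_n,1])$. Thus $Q(z_n)\le e^{n\kappa(z)+o(n)}$. All zeros of $Q$ are real and smaller than $z_n$, so factoring $Q$ and using fact 3 gives
$$\frac{|Q(\theta)|}{Q(z_n)}\le\exp\Big(|\theta-z_n|\frac{Q'(z_n)}{Q(z_n)}\Big),\qquad \frac{Q'(z_n)}{Q(z_n)}=\frac{\Pi_m''(z_n)}{2\Pi_m'(z_n)}=\frac{nz_n}{2(1-z_n^2)}.$$
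In particular, $|Q|\le e^{o(n)}Q(z_n)$ on $[z,z_n]$.

The zeros of $\Pi_m$ are symmetric about $0$, so $Q(\theta)/\theta^{m-2}$ increases on $[z_n,1]$. Moreover, $Q(1)^2\le Q(z_n)e^{nH+o(n)}$ by the Cauchy–Schwarz inequality and fact 2. These bounds together give
$$Q(\theta)^2\le Q(z_n)\,e^{n\Gamma(\theta)+o(n)}\qquad(z\le\theta\le1).$$
Divide $(z,1]$ into $n$ equal intervals, and take the one that contributes most to (1). ∎

The next lemma is a Lagrangian form of the extremal principle of [12]. We include a proof of the vector version that we need.

**Lemma 2.** Let $A$ take finitely many values, let $p=p(A)\in\mathbb R^n$, and let $\beta>0$ and $\theta\in(0,1)$. There is an exchangeable pair $(A,A')$ such that, with $p'=p(A')$,
$$\tfrac1nI(A;A')\le\kappa(\theta)+\beta\big(\mathrm E\langle p,p'\rangle-\theta\|p\|^2\big).$$

*Proof.* Let $P_i>0$ be the probabilities of $A$, and put $K_{ij}=e^{\beta p_i\cdot p_j}$. Let $g>0$ minimize $\frac12\sum g_ig_jK_{ij}-\sum P_i\log g_i$. By stationarity, $g_ig_jK_{ij}$ is a symmetric joint law with marginals $P$. We take it as the law of $(A,A')$.

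For a multi-index $l$, put $m_l=\sum_ig_ip_i^{\,l}$. Expanding the exponential gives $\sum_l\beta^{|l|}m_l^2/l!=1$. By the Cauchy–Schwarz inequality,
$$\sum_ig_ie^{\beta\theta p_i\cdot p_i/2}=\sum_l\frac{(\beta\theta/2)^{|l|}}{l!}m_{2l}\le\Big(\sum_l\frac{(2l)!}{l!^2}\Big(\frac\theta2\Big)^{2|l|}\Big)^{1/2}=e^{n\kappa(\theta)/2}.$$
Jensen's inequality now gives $2\sum P_i\log(g_i/P_i)+n\beta\theta\|p\|^2\le n\kappa(\theta)$. Since
$$I(A;A')=n\beta\,\mathrm E\langle p,p'\rangle+2\sum P_i\log(g_i/P_i),$$
the lemma follows. ∎

## 4. A Source on a Random Bipartite Graph

Fix $r_1,r_2,k,\Delta>0$. Put $\rho=r_1+r_2$, fix $T>\rho$, and define
$$R_1=k+\log(T/\rho),\qquad R_2=R_1+\Delta,\qquad \epsilon_T=\log(1+\rho/T).$$
Let $\mathbb B$ be the ball of radius $T+\rho$ about the origin.

For a pair of points $(a,b)$ and a point $y$, let $d(y)$ be the distance from $y$ to the line through $a$ and $b$. Let $c_a(y)$ and $c_b(y)$ be the absolute cosines of the angles that this line makes with $y-a$ and $y-b$. The cosine is taken to be $0$ for a zero vector.

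**Lemma 3.** For large $n$, there are finite sets $\mathcal A,\mathcal B\subset\mathbb B$, a set of edges in $\mathcal A\times\mathcal B$, and lists $\Lambda(y)\subset\mathcal A\cup\mathcal B$ for $y\in\mathbb B$, with the following properties.

(i) $\#\mathcal A\le2e^{nR_1}$ and $\#\mathcal B\le2e^{n(R_2+\epsilon_T)}$. Every edge has length in $[\rho(1-1/n),\rho]$.

(ii) Let $(a,b)$ be a uniformly chosen edge, and let
$$X=b+(r_2/\rho)(a-b).$$
For any $Y_1,Y_2\in\mathbb B$ jointly distributed with $X$, put
$$\imath_1=\frac1n\log\frac{P(X|Y_1)}{P(X)},\qquad \imath_2=\frac1n\log\frac{P(X|Y_1,Y_2)}{P(X)}.$$
With probability $1-o(1)$, for $i\in\{1,2\}$ and all $j,l\le i$, the bound $\imath_i\ge\min\{R_2+k,J\}-o(1)$ holds in each of these cases:

- (A) $a\in\Lambda(Y_j)$ and $J=R_1+\kappa(c_a(Y_l))$;
- (B) $b\in\Lambda(Y_j)$ and $J=R_2+\kappa(c_b(Y_l))$;
- (C) $a,b\notin\Lambda(Y_j)$ and $J=R_1-k+\log(\rho/d(Y_j))$.

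The $o(1)$ terms do not depend on $(Y_1,Y_2)$.

*Proof.* Let $V$ be the volume of a ball of radius $\rho$. Let $\mathcal A$ be a Poisson process of intensity $e^{nk}/V$ in the ball of radius $T$ about the origin. Let $\mathcal B$ be an independent Poisson process of intensity $e^{n(k+\Delta)}/V$ in $\mathbb B$. Join all pairs whose distance is in the stated range.

By Poisson concentration, with probability $1-o(1)$ property (i) holds and there are at least $\frac14e^{n(R_2+k)}$ edges. Almost surely, $X$ determines the edge.

We need a trimming estimate. Suppose $f\ge0$, and that its sum over a Poisson process has mean at most $m$. The exponential formula gives $\mathrm E\exp\sum\min\{f/m,1\}\le e^2$. Therefore, except with probability $e^{2-n^2}$,
$$\text{at most } n^2\text{ points have } f>m,\text{ and the others have }\textstyle\sum f\le n^2m.\tag{2}$$
Below, each parameter ranges over a bounded set, which we replace by a $1/n$-net. There are then $e^{O(n\log n)}$ applications of (2), so all of them succeed with probability $1-o(1)$.

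First fix $a\in\mathcal A$, a direction and $c\in[0,1]$. The number of edges at $a$ whose absolute cosine with that direction is at least $c$ is Poisson. The usual bound for spherical caps and (2) show that this number is at most
$$\exp\big(n\max\{0,k+\Delta-\kappa(c)\}+o(n)\big).\tag{3}$$
The same holds at each $b\in\mathcal B$, with $k$ in place of $k+\Delta$.

Next fix $y$, $\lambda$ and $d$, and consider the edges with $|b+\lambda(a-b)-y|\le d$. The change of variables $(a,b)\mapsto(a-b,\ b+\lambda(a-b))$ preserves volume. Hence their expected number is at most
$$m=e^{n(R_2+k)}(d/T)^n.$$
Apply (2) to $\mathcal B$, with $f(b)$ the expected number of these edges at $b$. Then condition on $\mathcal B$ and apply (2) to $\mathcal A$, counting only edges to untrimmed points $b$. After at most $2n^2$ vertices have been removed, at most $n^4m$ of these edges remain. Let $\Lambda(y)$ collect the removed vertices for all $\lambda,d$ in the nets, at the net point nearest to $y$. Then $\#\Lambda(y)=O(n^4)$.

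Now fix the reconstructions, one of the cases (A)–(C), and a net value of the relevant cosine or distance. By (3) and the last paragraph, the corresponding set of edges has probability at most $e^{-n\min\{R_2+k,J\}+o(n)}$. Rounding to the nets is harmless, since $\min\{R_2+k,J\}$ is uniformly continuous in these parameters.

Finally, if sets $E(y)$ satisfy $P(E(y))\le e^{-nR}$, then
$$\Pr\Big\{X\in E(Y),\ \tfrac1n\log\tfrac{P(X|Y)}{P(X)}<R-n^{-1/2}\Big\}\le e^{-\sqrt n}.$$
A union bound over $O(n)$ such families proves (ii). ∎

The vertices $a$ and $b$ describe $X$ with distortions at most $r_1^2$ and $r_2^2$. Thus, under either definition of $R(D)$,
$$R(r_1^2)\le R_1+o(1),\qquad R(r_2^2)\le R_2+\epsilon_T+o(1).\tag{4}$$
Reconstructions may be assumed to lie in $\mathbb B$, since projection onto $\mathbb B$ increases neither distortion nor rate.

For $y\in\mathbb B$, put $S=|y-b|$ and $c=c_b(y)$. Then $d(y)^2=S^2(1-c^2)$, and elementary geometry gives
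$$|X-y|^2\ge\max\big\{d(y)^2,\ r_1^2(1-c_a(y)^2),\ r_2^2(1-c^2),\ r_2^2+S^2-2r_2Sc\big\}-o(1).\tag{5}$$

## 5. Rate Loss for General Sources

**Theorem 1.** Let $D_1>D_2>0$ and $r=\sqrt{D_2/D_1}$.

(a) A pair with $0\le L_1\le L_2$ is achievable at $(D_1,D_2)$ for every general source if and only if
$$L_1+L_2\ge\log\min\{1+r,\ 1/r\}.$$

(b) A pair $(L_1,0)$ is achievable at $(D_1,D_2)$ for every general source if and only if
$$L_1\ge\log\min\Big\{\sqrt{\tfrac{1+r}{1-r}},\ 1/r\Big\}.$$

**Remark 1.** The right-hand sides are largest at $r=1/\varphi$ and $r=1/\psi$, respectively. This gives the table in Section 1.

### 5.1 Direct Part

Scale so that $D_1=1$, and fix $\epsilon>0$. With probability tending to one, $X^n/(1+\epsilon)$ lies in a set $K$ covered both by $N_1$ balls of radius $1$ and by $N_2$ balls of radius $r$, where $N_i\le e^{n(R(D_i)+\epsilon)}$. Assign measurably to each $x\in K$ two such centers $a(x)$ and $b(x)$.

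A *cell* is a Borel subset $C$ of $K$ contained in a ball of radius $1+\epsilon$. Its *size* $s(C)$ is the least number of balls of radius $r$ that cover it. Write $u\gtrsim v$ for $u\ge e^{-o(n)}v$, uniformly in $K$ and in the measure under discussion. Put $W_i=N_ie^{nL_i}$. We claim that every probability measure $P$ on $K$ has a cell with
$$P(C)\gtrsim\max\{1/W_1,\ s(C)/W_2\}.\tag{6}$$

To see that this suffices, apply (6) repeatedly to the source law conditioned on the uncovered part of $K$. Stop when the conditional probabilities of the chosen cells sum to at least $n$, or when no mass remains. The uncovered mass in $K$ is then at most $e^{-n}$. We obtain $J\lesssim W_1$ cells of total size $J'\lesssim W_2$, with $J\le J'$.

Split these cells into at most $M_1=2J$ pieces, each of size at most $M_2=\lceil J'/J\rceil$. The first message names a piece, and the second names one of its small balls. Since $M_1M_2\le4J'$, letting $\epsilon\to0$ by a diagonal argument proves achievability.

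By averaging, (6) holds whenever there are $\lesssim W_1$ cells with total size $\lesssim W_2$ and total mass $\gtrsim1$. Three cases cover the theorem.

**Case 1: $L_1+L_2\ge\log(1/r)$.** If $N_2\le W_1$, use the $N_2$ small balls as cells. Otherwise use the $N_1$ large balls. Their total size is $\lesssim N_1r^{-n}\le W_2$.

**Case 2: $L_2=0$ and $L_1\ge\frac12\log\frac{1+r}{1-r}$.** Let $\bar b$ be the mean of $x$ given $b(x)=b$. The conditional mean of $|x-\bar b|^2$ is at most $r^2$, so $\bar b$ is within $1+r$ of some center $a$.

Cover the $N_1$ balls of radius $1+r$ by $\lesssim W_1$ balls of radius $\sqrt{1-r^2}$. Let $y(b)$ be the center of one that contains $\bar b$. Then $\mathrm E|x-y(b(x))|^2\le1$. By Markov's inequality, the cells
$$\{x:y(b(x))=y,\ |x-y|\le1+\epsilon\}$$
have total mass at least $1-(1+\epsilon)^{-2}$. Their total size is at most $N_2$.

**Case 3: $r\le1/\varphi$, $L_1+L_2\ge\log(1+r)$ and $L_2\ge\frac12\log(1+r)$.** At most $W_2$ pairs $(a,b)$ have $P(a|b)\ge e^{-nL_2}$. If they carry half of the mass, grouping them by $a$ proves (6).

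Otherwise, delete these pairs and call the remaining measure $P'$. Keep only those $b$ with $P'(b)\ge\frac18\max\{P(b),1/N_2\}$. They carry mass at least $1/4$. For each of them, the conditional law $P_b$ of $P'$ satisfies
$$P_b(a)\le8e^{-nL_2}\quad\text{for all }a.\tag{7}$$

Define
$$p(x)=\frac12\Big(\frac{x-b(x)}r+\frac{a(x)-b(x)}{1+r}\Big).$$
Since $|p|\le1$, the point $\tilde p=(p/\sqrt n,\sqrt{1-|p|^2})$ lies on the standard unit sphere of $\mathbb R^{n+1}$.

Suppose that $b(x)=b(x')$ and $\tilde p(x)\cdot\tilde p(x')\ge\theta$. Write $a=a(x)$ and $a'=a(x')$. Then
$$\langle x-x',a-a'\rangle\le r(1+r)|p(x)-p(x')|^2\le2r(1+r)(1-\theta).$$
With $t=1+2r(1+r)(1-\theta)$, it follows that
$$|x-a'|^2+|x'-a|^2=|x-a|^2+|x'-a'|^2+2\langle x-x',a-a'\rangle\le2t.\tag{8}$$

Apply Lemma 1 to each $P_b$ with $z=r/(1+r)$. Losing a factor $n$ in mass, keep only centers $b$ that share the same $\theta$. By (8) and symmetry,
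$$\sum_aP_b(a)\,P_b\{|x-a|^2\le t\}\ge\pi,\qquad \pi=e^{-n\Gamma(\theta)-o(n)}.$$
Call $(a,b)$ *useful* if $P_b\{|x-a|^2\le t\}\ge\pi/2$. By (7), for each retained $b$, these probabilities summed over the useful $a$ total at least $\pi e^{nL_2}/16$.

Weight by $P'(b)$, sum over $b$, and choose the best $a$. Let $U$ be the set of $x$ such that $(a,b(x))$ is useful and $|x-a|^2\le t$. Let $m$ be the number of centers $b$ occurring in $U$. Then
$$P(U)\gtrsim e^{n(L_2-\Gamma(\theta))}/N_1,\qquad P(U)\gtrsim m\,e^{-n\Gamma(\theta)}/N_2.\tag{9}$$

We next cut a cell out of $U$. If $t\le(1+\epsilon)^2$, take $U$ itself. Otherwise move $a$ to the origin, and put $h=t/(t-1)$ and $\delta=n^{-1/4}$. Let $v$ be uniform in the ball $|v|^2\le t+h+\delta$, and let
$$C_v=\{x\in U:\ |x-v/h|\le1+\epsilon,\ |v-b(x)|^2\le r^2+h+\delta\}.$$

Fix $x\in U$. Most points $N$ of the ball $|N|^2\le h$ are almost orthogonal to $x$ and to $x-b(x)$. Since $1/t+1/h=1$, for most such $N$ the point $v=x+N$ lies in the sampling ball and satisfies $x\in C_v$. Comparing volumes gives
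$$\mathrm EP(C_v)\gtrsim P(U)\,t^{-n/2}.$$

The size of $C_v$ is at most the number $m_v$ of centers of $U$ with $|v-b|^2\le r^2+h+\delta$. Again by volume,
$$\mathrm Em_v\lesssim m\,t^{-n/2}(1+r^2/h)^{n/2}.$$
Some $v$ satisfies $P(C_v)\ge\frac12(1+m_v/\mathrm Em_v)\,\mathrm EP(C_v)$. In view of (9), for either range of $t$, claim (6) follows from the two inequalities
$$\Gamma(\theta)+\tfrac12\log t\le\log(1+r),\tag{10}$$
$$\Gamma(\theta)+\tfrac12\log\big(1+r^2(1-1/t)\big)\le\tfrac12\log(1+r).\tag{11}$$

For (10), use the first term of $\Gamma$. The resulting bound is concave in $\theta$. At $\theta=z$, its value is $\log(1+r)$ and its derivative is zero.

For (11), use the second term and put $x=1-\theta$. Since $r\le1/\varphi$, we have $t\le1+2x$ and $2\sigma\ge z^2/2\ge0.19r^2$. The left side of (11) is therefore at most
$$H+r^2\Big(\frac{x}{1+2x}-0.19x\Big)\le H+0.16r^2 .$$
Both $H/\sqrt\sigma$ and $\sqrt\sigma/z$ increase with $\sigma$ in our range. At $r=1/\varphi$, we have $z=0.38196\ldots$ and $H=0.17286\ldots$, so $H\le0.453z$ throughout. Finally,
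$$\frac{0.453r}{1+r}+0.16r^2\le\frac r{2+r}\le\frac12\log(1+r).$$
The first inequality is equivalent to $0.094+0.227r-0.48r^2-0.16r^3\ge0$. This polynomial is concave on $[0,0.62]$ and positive at both ends. ∎

### 5.2 Converse Part

Suppose that the inequality in (a) or (b) fails. Choose $0<\eta<\log(1+r)$ so small that it still fails when $L_1$ is increased by $2\eta$. Take the source of Lemma 3 with
$$r_1=1,\qquad r_2=r,\qquad k=L_2+\eta,\qquad \Delta=L_1+\eta,\qquad \epsilon_T<\eta/2 .$$

Assume that $(L_1,L_2)$ is achievable. A variable $Y$ with at most $M$ values satisfies $P(Y)\ge e^{-\sqrt n}/M$ with probability at least $1-e^{-\sqrt n}$. Hence, by (4), with probability tending to one and up to $o(1)$,
$$\imath_1\le R_1+L_1,\quad \imath_2\le R_2+L_2+\epsilon_T,\quad |X-Y_1|\le1,\quad |X-Y_2|\le r.\tag{12}$$
Both rate bounds are below $R_2+k$, so Lemma 3 gives $\imath_i\ge J-o(1)$. We omit $o(1)$ terms below.

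If $b\in\Lambda(Y_1)$, then (B) gives $\imath_1\ge R_2>R_1+L_1$. If $a\in\Lambda(Y_1)\cup\Lambda(Y_2)$, then (A) and (5) give
$$\imath_2\ge R_1+\log(1/r)>R_2+L_2+\eta.\tag{13}$$
Both contradict (12). Thus (C) applies to $Y_1$, and
$$\imath_1\ge R_1-k+\log\frac{1+r}{d(Y_1)}.\tag{14}$$
In part (a), this contradicts (12), because $d(Y_1)\le1$.

In part (b), we have $k=\eta<\log(1+r)$. If $b\notin\Lambda(Y_2)$, then (C) applied to $Y_2$ gives (13) again. So $b\in\Lambda(Y_2)$, and (B) shows that $c=c_b(Y_1)$ satisfies $\kappa(c)\le\epsilon_T$.

Since $|Y_1-b|\le2$, inequality (5) gives $d(Y_1)^2\le|Y_1-b|^2\le1-r^2+4c$. For large $T$, the right side of (14) therefore exceeds
$$R_1-2\eta+\tfrac12\log\tfrac{1+r}{1-r}>R_1+L_1.$$
This contradicts (12). ∎

## 6. Rate-Loss Region for Memoryless Sources

Let $\mu,\tau\in(0,1)$, $r_1>0$ and $0\le r_2\le\sqrt\tau$. Put $\nu=1-\mu$, $\rho=r_1+r_2$ and $\zeta=r_2^2/\tau$. Define
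$$g(S,c)=-\log S+\frac{S^2}2-r_2Sc+\frac1\mu\Big(\kappa(c)-\frac{\nu\zeta c^2}2\Big),\qquad g^*(r_2)=\min_{S>0,\ 0\le c<1}g(S,c),$$
$$F_1=\log\rho+g^*(r_2)-\frac{r_1^2+\zeta-r_2^2}2,\qquad F_2=\log\frac{r_1}{\sqrt\tau}+\frac12-\frac{r_1^2+\zeta-r_2^2}2,$$
$$F^*(\mu)=\sup_{\tau,r_1,r_2}\min\{F_1,F_2\}.$$

**Theorem 2.** A pair $(L_1,L_2)$ is achievable for every memoryless vector source, in every dimension and at all $D_1>D_2>0$, if and only if
$$\mu L_1+(1-\mu)L_2\ge\mu(1-\mu)F^*(\mu)\qquad\text{for all }\mu\in(0,1).$$

**Corollary 1.** The least loss that can be guaranteed at both stages for all these sources and levels is $L^*=\sup_\mu\mu(1-\mu)F^*(\mu)$. In bits, $0.085<L^*/\log2<0.098$.

*Proof.* The formula is immediate from Theorem 2. At $\mu=1/2$ and $(\tau,r_1,r_2)=(0.522,0.885,0.4)$, the convex function $g$ has minimum $0.4521$ to four places, near $(S,c)=(1.0474,0.2319)$. Thus $F_1,F_2>0.237$, which gives the lower bound.

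For the upper bound, use $g^*\le g(1,0)=1/2$. Put $m=\min\{\rho,r_1/\sqrt\tau\}$ and $x=r_1/m\ge\sqrt\tau$. If $x<1$, then
$$\frac{r_1^2+\zeta-r_2^2}{m^2}\ge x^2+(x^{-2}-1)(1-x)^2=x^{-2}-2x^{-1}+2x>0.5814,$$
the minimum being attained where $x^3+x=1$. If $x\ge1$, the left side is at least $1$. Hence
$$F^*(\mu)\le\max_{m>0}\big(\log m+\tfrac12-0.2907m^2\big)<0.2712.$$
Since $\mu(1-\mu)\le1/4$, the upper bound follows. ∎

**Remark 2.** Numerical maximization gives $L^*\approx0.086$ bit, at $\mu\approx0.47$. No proof uses this estimate.

### 6.1 Properties of the Maximizer

**Lemma 4.** Fix $\mu$ and $\tau$. The maximum $F$ of $\min\{F_1,F_2\}$ over $(r_1,r_2)$ is attained and is positive. At a maximizer, let $(S,c)$ minimize $g$, and put
$$\eta=r_2/\rho,\qquad \theta=Sc/\rho,\qquad \Omega=-r_2\,dg^*/dr_2 .$$
Then $F=F_1\le F_2$, and the following hold.

(a) For some $\alpha\in(0,1]$,
$$\alpha F_1+(1-\alpha)F_2=F,\qquad \frac\alpha{r_1\rho}+\frac{1-\alpha}{r_1^2}=1,\qquad \alpha(\eta-\Omega)=\zeta-r_2^2 .$$

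(b) $0<r_2^2<\tau\le r_1^2\le1$, $c>0$ and $S<\rho$.

(c) $\theta r_1\le2\mu r_2(1-\theta)$.

(d) $\mu F\le\log\rho+(1-r_1^2-\zeta)/2$.

*Proof.* The Hessian of $g$ has diagonal entries at least $1$ and off-diagonal entry $-r_2$, where $r_2<1$. So $g$ is strictly convex and $g^*$ is smooth. For $r_2>0$, the minimizer has $c>0$ and satisfies
$$S^2=1+r_2Sc,\qquad \frac c{1-c^2}=\mu r_2S+\nu\zeta c.\tag{15}$$
By the envelope theorem, $\Omega=r_2Sc+\nu\zeta c^2/\mu$.

Put $G=\frac12-g^*$ and $s=S^2(1-c^2)$. Then
$$G\le\Omega,\qquad G\le r_2^2/2.\tag{16}$$
The first bound follows from $S^2/2-\log S\ge1/2$. The second follows from $2g\ge s-\log s+(Sc-r_2)^2-r_2^2$.

Both $F_i$ are positive for $r_1=1$ and small $r_2>0$. On the other hand, $F_1\le0$ when $r_2=0$, and $F_2\to-\infty$ as $r_1\to0$ or $\infty$. So a maximizer exists and has $r_2>0$.

The first-order conditions give a weight $\alpha\in[0,1]$, with $\alpha F_1+(1-\alpha)F_2=F$, such that
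$$r_1^2=1-\alpha\eta,\qquad \alpha(\eta-\Omega)\ge\zeta-r_2^2>0.\tag{17}$$
The weak inequality is an equality if $\zeta<1$. In particular $\alpha>0$, so $F=F_1\le F_2$. This last inequality says that
$$1/\tau\ge Ce^{-2G},\qquad C=(1-\eta)^{-2}.\tag{18}$$

*We first show that $\eta\le2/5$.* Suppose otherwise. Then $x=r_2^2\ge\eta^2/(1-\eta)$ lies in $[4/15,1]$. On this interval, concavity gives $xe^{-x}\ge0.204+0.22(x-4/15)$. In particular, $Cxe^{-x}>1/2$. By (16)–(18) and the bound $e^{-2G}\ge e^{-x}(1+x-2G)$,
$$\eta\ge G+Cxe^{-2G}-x\ge Cxe^{-x}-\frac x2\ge\frac{0.204}{(1-\eta)^2}-\frac2{15}.$$
This is false for all $\eta\in[2/5,1)$.

Thus $\gamma:=r_2/r_1=\eta/(1-\eta)\le2/3$. By (17),
$$\zeta\le\gamma^2(1-\alpha\eta)+\alpha\eta\le\gamma^2(1-\eta)+\eta=\gamma<1.$$
This proves (a).

*Proof of (b).* Since $r_1\rho\ge1$, we have $\rho-1/\rho\ge r_2>r_2c=S-1/S$. Hence $S<\rho$. Next we show that
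$$\log\rho^2\ge r_2^2+\log(1+r_2^2).\tag{19}$$
For fixed $\eta$, substitute $r_2^2=\eta^2\rho^2\le4/9$. The difference of the two sides increases with $\rho^2\in[(1-\eta)^{-1},(1-\eta)^{-2}]$. At the left endpoint it equals
$$-\log(1-\eta+\eta^2)-\frac{\eta^2}{1-\eta}\ge\eta\Big(1-\eta+\frac{\eta(1-\eta)^2}2-\frac\eta{1-\eta}\Big).$$
The bracket decreases in $\eta$ and is positive at $2/5$, which proves (19). Now (16), (18) and (19) give $\tau\le r_1^2e^{r_2^2}/\rho^2\le r_1^2$. The other claims in (b) have already been shown.

*Proof of (c).* Let $\lambda=Sc/r_2$. The second equation of (15) gives $c^2/(1-c^2)\le r_2Sc$. Together with the first equation, this gives $\lambda\le1$. Put $x=(1-\lambda)\gamma\ge0$. Then (c) reads $\lambda\le2\mu(1+x)$.

Again by (15),
$$\lambda=\mu s+\nu\zeta\lambda(1-c^2)\le\mu s+\nu\gamma\lambda,\qquad s=1+\lambda(1-\lambda)r_2^2\le1+x(\gamma-x).$$
Hence $\lambda(1-\gamma)\le\mu(s-\gamma+x)$. The claim follows because
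$$2(1-\gamma)(1+x)-(s-\gamma+x)\ge1-\gamma-(3\gamma-1)x+x^2\ge\tfrac13-x+x^2>0 .$$

*Proof of (d).* Let $F_3$ be the right side of (d). By (17) and (19),
$$F_3\ge\log\rho-r_2^2/2\ge\tfrac12\log(1+r_2^2).$$
Evaluating $g$ at the point with $S^2=1+r_2^2$ and $Sc=r_2$ gives
$$F_1\le F_3+\frac\nu{2\mu}\log(1+r_2^2)\le F_3/\mu.\qquad∎$$

### 6.2 Direct Part

In this subsection, mutual informations are divided by $n$. Fix $X$, $D_1>D_2>0$ and $\mu$. The achievable set is closed, convex, closed upward, and contained in the nonnegative quadrant. It therefore suffices to show that the infimum of $\mu L_1+\nu L_2$ over this set is at most $\mu\nu F^*(\mu)$.

By Lagrange duality, this infimum is the supremum over $t_1,t_2>0$ of
$$\inf_{Y_1,Y_2}\ \mu\Big[I(X;Y_1)-R(D_1)+\frac{\|X-Y_1\|^2-D_1}{2t_1}\Big]+\nu\Big[I(X;Y_1,Y_2)-R(D_2)+\frac{\|X-Y_2\|^2-D_2}{2t_2}\Big].\tag{20}$$
Scale so that $t_1=1$, and write $t_2=\tau$.

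Choose finitely valued reconstructions $A$ and $B$, conditionally independent given $X$, with distortions at most $D_1$ and $D_2$. Their rates can be taken within any $\epsilon>0$ of $R(D_1)$ and $R(D_2)$, and we suppress this $\epsilon$. Put
$$\Delta=I(X;B)-I(X;A),\qquad k=I(X;A|B)=I(X;A)-I(A;B).$$

Suppose first that $\tau\ge1$. The choices $Y_1=Y_2=B$ and $Y_1=Y_2=A$ bound (20) by $\mu\big(\Delta-\frac{D_1-D_2}2\big)$ and $\nu\big(\frac{D_1-D_2}{2\tau}-\Delta\big)$, respectively. One of these is nonpositive.

Now let $\tau<1$, and take the constants of Lemma 4. Put
$$\hat X=\mathrm E[X|A,B],\qquad w=\hat X-B,\qquad u=A-B,$$
$$x_1=\frac{\|w\|^2}{r_2^2},\quad x_2=\frac{\|u\|^2}{\rho^2},\quad e=\Big\|\frac w{r_2}-\frac u\rho\Big\|^2,\quad Z=\|u-w\|^2-r_1^2 .$$
Expanding the squares gives
$$\frac Z{r_1\rho}=(x_2-1)-\eta(x_1-1)+\frac{r_2}{r_1}e.\tag{21}$$

Every reconstruction $Y$ below is generated from $(A,B)$ and independent randomness. Hence $\|X-Y\|^2=\|X-\hat X\|^2+\|\hat X-Y\|^2$. Let $V$ denote the value of (20). Four schemes give upper bounds on $V$.

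**Scheme 1.** Use $B$ at both stages. Then
$$V/\mu\le\Delta+\tfrac12(\|w\|^2-\|u-w\|^2).$$

**Scheme 2.** Use $A$ first. If $\|u-w\|^2>\tau$, refine $\hat X-A$ to distortion $\tau$ by a Gaussian test channel. Then
$$V/\nu\le-\Delta+f(\|u-w\|^2)-\frac{\|w\|^2}{2\tau},$$
where $f(x)=x/(2\tau)$ for $x\le\tau$, and $f(x)=\frac12\log(x/\tau)+\frac12$ otherwise.

Add these two bounds, and bound the concave function $f$ by its tangent at $r_1^2\ge\tau$. We obtain
$$\frac V{\mu\nu}\le F_2+\Big(\frac1{r_1^2}-1\Big)\frac Z2-(\zeta-r_2^2)\frac{x_1-1}2.\tag{22}$$

**Scheme 3.** Use $A$ first and then $B$, with $Y_2=\hat X$. Then
$$V/\nu\le k-\frac{\|w\|^2}{2\tau}.\tag{23}$$

**Scheme 4.** Put $p=\frac12(w/r_2+u/\rho)$, $q=\frac12(w/r_2-u/\rho)$ and $\beta=\theta/(1-\theta^2)$. Conditionally on each value of $B$, draw $A'$ from $A$ by Lemma 2. Primes denote the same functions of $(A',B)$.

Let $\chi=\mathrm E\langle w,u'\rangle/(r_2\rho)$. By exchangeability,
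$$\chi=\mathrm E\langle p,p'\rangle-\mathrm E\langle q,q'\rangle\ge\mathrm E\langle p,p'\rangle-e/4 .$$
Also $\|p\|^2=(x_1+x_2)/2-e/4$. Therefore Lemmas 2 and 4(c) give
$$I(A;A'|B)\le\kappa(\theta)+\beta\Big(\chi-\theta\frac{x_1+x_2}2\Big)+\frac{\mu r_2}{2r_1}e.\tag{24}$$

Let $\lambda=Sc/r_2$, $s=S^2(1-c^2)$ and $t=\rho^2-S^2c^2$. By Lemma 4(b), $s<t$. With independent Gaussian noise $N$ of variance $s(1-s/t)$ per coordinate, put
$$y=u'+(1-s/t)(\lambda w-u')+N .$$
The first description is $(A',y-u')$, which determines $Y_1=B+y$. The second description is $B$.

Write $v(\cdot|\cdot)$ for the squared error of the best linear prediction with scalar coefficients. Take $Y_2$ to be $B$ plus the best such prediction of $w$ from $(u',y)$. The pairs $(A',B)$ and $(A,B)$ have the same law. Hence data processing and the Gaussian maximum-entropy bound give
$$I(X;Y_1)\le I(A;B)+I(A;A'|B)+\frac12\log\frac{\|y-u'\|^2}{\|N\|^2},$$
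$$I(X;Y_1,Y_2)\le I(X;B)+I(A;A'|B)+\frac12\log\frac{v(y|u')}{\|N\|^2}.$$
It follows that
$$\frac V\mu\le-k+\frac{I(A;A'|B)}\mu+\Psi-\frac{\|u-w\|^2}2-\frac{\nu\|w\|^2}{2\mu\tau},\tag{25}$$
where
$$\Psi=\frac12\log\frac{\|y-u'\|^2}{\|N\|^2}+\frac{\|w-y\|^2}2+\frac\nu\mu\Big[\frac12\log\frac{v(y|u')}{\|N\|^2}+\frac{v(w|u',y)}{2\tau}\Big].$$

The quantity $\Psi$ is a concave function of the Gram matrix of $(w,u')$, since each prediction error is a minimum of affine functions. We find its tangent plane at $(x_1,x_2,\chi)=(1,1,\theta)$ by exhibiting a smooth lower bound that touches it there.

For this purpose, replace $w,u',N$ by scalar Gaussian variables with the same Gram matrix. Put $\vartheta=\chi/\sqrt{x_1x_2}$ and $S'=\|y\|$. Define $c'\ge0$ by $v(w|u',y)=\|w\|^2(1-c'^2)$. The chain rule for $I(w;u',y)$ gives
$$\kappa(\vartheta)+\tfrac12\log\big(v(y|u')/\|N\|^2\big)=\kappa(c').$$
Furthermore,
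$$\|y-u'\|^2\ge v(u'|y)=\|u'\|^2v(y|u')/S'^2,\qquad \mathrm E\langle w,y\rangle\le\|w\|S'c'.$$
Near the point in question, these relations yield
$$\Psi\ge\log\|u'\|+g^*(\|w\|)+\frac{\|w\|^2}2+\frac{\nu\|w\|^2}{2\mu\tau}-\frac{\kappa(\vartheta)}\mu.\tag{26}$$

At the point itself, $\lambda w-u'$ is orthogonal to $w$ and has squared norm $t$. Therefore $\|y\|=S$, $\mathrm E\langle w,y\rangle=r_2Sc$, and $u'-y$ is orthogonal to both $w$ and $y$. So $c'=c$, and (26) is an equality there.

The two sides of (26) thus have the same tangent plane. By concavity, for every Gram matrix,
$$\Psi\le\log\rho+g^*(r_2)+\frac{x_2-1}2-\Omega\frac{x_1-1}2+\frac{\|w\|^2}2+\frac{\nu\|w\|^2}{2\mu\tau}-\frac1\mu\Big[\kappa(\theta)+\beta\Big(\chi-\theta\frac{x_1+x_2}2\Big)\Big].$$
Insert this and (24) into (25), add (23), and use (21). The result is
$$\frac V{\mu\nu}\le F_1+\Big(\frac1{r_1\rho}-1\Big)\frac Z2+(\eta-\Omega-\zeta+r_2^2)\frac{x_1-1}2.\tag{27}$$

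Finally, take $\alpha$ times (27) plus $1-\alpha$ times (22). By Lemma 4(a), all terms that depend on the source cancel. Thus $V\le\mu\nu F\le\mu\nu F^*(\mu)$. ∎

### 6.3 Converse Part

Fix $\mu$ and $\tau$, and take $r_1,r_2,F$ from Lemma 4. Let $X$ be the vector of Lemma 3 with
$$k=\frac\zeta2+\mu F,\qquad \Delta=\frac{r_1^2-r_2^2}2+\nu F,$$
and let $D_i=r_i^2$. For arbitrary $Y_1,Y_2\in\mathbb B$, put
$$\ell_1=\imath_1-R_1+\frac{|X-Y_1|^2-r_1^2}2,\qquad \ell_2=\imath_2-R_2+\frac{|X-Y_2|^2-r_2^2}{2\tau}.$$
We show that $\mu\ell_1+\nu\ell_2\ge\mu\nu F$ on the event of Lemma 3. We omit $o(1)$ terms and use (5) throughout. From now on, $S=|Y_1-b|$ and $c=c_b(Y_1)$. By Lemma 4(d),
$$\log\rho-k\ge(r_1^2-1)/2\ge\log r_1.\tag{28}$$

At the first stage, at least one of the following holds.

1. $\imath_1\ge R_2+k$. Then $\ell_1\ge\Delta+k-r_1^2/2\ge\nu F$.
2. $b\in\Lambda(Y_1)$, and (B) gives $\ell_1\ge\nu F+\kappa(c)-r_2^2c^2/2\ge\nu F$.
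3. $a\in\Lambda(Y_1)$, and (A) gives $\ell_1\ge\kappa(c_a(Y_1))-r_1^2c_a(Y_1)^2/2\ge0$.
4. Neither vertex is listed, and (C) together with (28) gives
$$\ell_1\ge\log\rho-k-\log d(Y_1)+\frac{|X-Y_1|^2-r_1^2}2\ge0.\tag{29}$$

At the second stage, at least one of the following holds.

1. $\imath_2\ge R_2+k$. Then $\ell_2\ge k-\zeta/2=\mu F$.
2. Either $a\in\Lambda(Y_1)\cup\Lambda(Y_2)$, or $a,b\notin\Lambda(Y_2)$. Then (A), or (C) together with (28), gives
$$\ell_2\ge\min_{d>0}\Big(\log\frac{r_1}d+\frac{d^2}{2\tau}\Big)-\Delta-\frac\zeta2=F_2-\nu F\ge\mu F .$$
3. $a\notin\Lambda(Y_1)$ and $b\in\Lambda(Y_2)$. Apply (B) with the larger of $c$ and $c_b(Y_2)$. Since $\kappa(x)-\zeta x^2/2$ increases on $[0,1)$, we get
$$\ell_2\ge\kappa(c)-\zeta c^2/2\ge0.\tag{30}$$

Both $\ell_i$ are thus nonnegative, and the claim holds if $\ell_1\ge\nu F$ or $\ell_2\ge\mu F$. In the only remaining combination, (29) and (30) hold together. Then
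$$\ell_1+\frac\nu\mu\ell_2\ge\log\rho-k+g(S,c)+\frac{r_2^2-r_1^2}2\ge F_1-\mu F=\nu F,$$
which proves the claim.

The exceptional event has probability $o(1)$, and the negative part of $\imath_i$ has mean at most $1/n$. We may therefore take expectations. Whenever $\|X-Y_i\|^2\le D_i$ for $i=1,2$, we obtain
$$\frac\mu nI(X;Y_1)+\frac\nu nI(X;Y_1,Y_2)\ge\mu R_1+\nu R_2+\mu\nu F-o(1).$$
By (4), every pair achievable for this memoryless source satisfies
$$\mu L_1+\nu L_2\ge\mu\nu F-\epsilon_T-o(1).$$
Let $n\to\infty$, then let $T\to\infty$, and take the supremum over $\tau$. ∎

## 7. Conclusion

For two stages and squared error, the worst-case balanced rate loss is $\frac12\log_2\varphi$ bit for general sources. For memoryless vector sources, it is the constant of Corollary 1, and Theorem 2 gives the whole trade-off between the stages. The two balanced constants differ by a factor greater than $3.5$.

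We have not determined the sharp constants for scalar memoryless sources or for three or more stages. For general sources, the part of the trade-off with $0<L_2<L_1$ is also not fully determined.

## References

[1] V. N. Koshelev, "Hierarchical coding of discrete sources," *Probl. Peredachi Inf.*, vol. 16, no. 3, pp. 31–49, 1980.

[2] W. Equitz and T. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, pp. 269–275, 1991.

[3] B. Rimoldi, "Successive refinement of information: characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, no. 1, pp. 253–259, 1994.

[4] M. Effros, "Distortion-rate bounds for fixed- and variable-rate multiresolution source codes," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, pp. 1887–1910, 1999.

[5] V. Kostina and E. Tuncel, "Successive refinement of abstract sources," arXiv:1707.09567.

[6] T. Matsuta and T. Uyematsu, "Non-asymptotic bounds and a general formula for the rate-distortion region of the successive refinement problem," arXiv:1802.07458.

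[7] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, pp. 918–926, 2001.

[8] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 2073–2084, 1996.

[9] H. Feng and M. Effros, "Improved bounds for the rate loss of multiresolution source codes," *IEEE Trans. Inf. Theory*, vol. 49, no. 4, pp. 809–821, 2003.

[10] G. A. Kabatiansky and V. I. Levenshtein, "On bounds for packings on a sphere and in space," *Probl. Peredachi Inf.*, vol. 14, no. 1, pp. 3–25, 1978.

[11] A. Ashikhmin, A. Barg and S. Litsyn, "A new upper bound on the reliability function of the Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 46, no. 6, pp. 1945–1961, 2000.

[12] J. Zou, J. Chen, A. Özgür and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041.

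[13] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, pp. 157–164, 1963.

[14] T. S. Han, *Information-Spectrum Methods in Information Theory*, Springer, 2003.
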